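# Neural Causal Models for Counterfactual Identification over Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be trusted with a counterfactual question only if the data and the causal diagram determine the answer. Xia, Pan and Bareinboim proved that, for finite-valued variables, it makes no difference whether this is judged among neural causal models (NCMs) or among all structural causal models. They left the continuous case open. We resolve it for data with positive densities, with arbitrary diagrams and merely measurable mechanisms. First, the equivalence fails if it is read at a single true model. Second, for identifiability in the classical sense the equivalence holds, and every identifiable query is automatically continuous in total variation. Hence NCMs estimate it consistently without smoothness assumptions. Third, a non-identifiable query is non-identifiable at almost every NCM of any sufficiently fine resolution, which strengthens the finite theorem as well. For queries about threshold events, one polynomial identity decides identifiability.

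## 1 Introduction

Would a patient's blood pressure have been lower under another drug? How much of a wage gap would remain if test scores had been the same? These questions are counterfactual, and they concern quantities that vary continuously.

A structural causal model (SCM) gives such questions their meaning (Pearl, 2000). It generates the observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) layers of the causal hierarchy. An analyst has only a causal diagram $\mathcal G$ and a collection $\mathbb Z$ of distributions from the first two layers. Identification asks whether these determine a given quantity in the third.

One line of work answers this symbolically (Tian & Pearl, 2002; Shpitser & Pearl, 2007; Correa et al., 2021). Another searches a class of neural proxies for two models that fit the data and disagree on the query (Xia et al., 2021). The Dual ID theorem of Xia, Pan & Bareinboim (2023, Thm. 3), henceforth XPB, justifies the second approach on finite domains. Its proof replaces each SCM by an NCM with exactly the same counterfactual distributions. XPB pose the continuous extension as an open problem (App. E, Q10).

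With continuous variables, exact replacement is impossible, and later work has turned to approximation. Tan et al. (2024) prove approximation and consistency theorems for Lipschitz SCMs. Zhang et al. (2026) approximate general mechanisms in a covariate–treatment–outcome diagram. Approximation alone does not yield the equivalence, because two SCMs with equal data become two NCMs with slightly different data. Neural identifiability says nothing about such a pair. Binning the variables does not help directly either, since it does not preserve the diagram.

This paper closes that gap. Our contributions are as follows.

1. We prove that NCMs approximate any SCM in a given counterfactual query and, when the data have densities, in total variation on the data (Thm. 1).
2. We prove the Dual ID theorem for any mixture of finite and continuous variables (Thm. 2). Identifiability among NCMs, identifiability among SCMs, stability in total variation and an explicit algebraic condition are all equivalent. Counterexamples show that the version at a single true model is false (Prop. 1).
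3. We prove a zero–one law (Thm. 3). On finite domains, it says that XPB's test succeeds either at every positive model or at almost none.
4. We derive a decision procedure that uses no training (Corol. 1) and an estimator that is consistent without Lipschitz conditions (Corol. 2).

Proofs are in Appendices A and C. Appendix B compares our results with earlier work and credits the ideas we borrow.

**Preliminaries.** The diagram $\mathcal G$ is an acyclic directed mixed graph on $n$ variables $\mathbf V$, listed in a fixed topological order. The domain $\mathcal X_V$ of $V$ is either a finite set with at least two elements or a cube $(0,1)^{d_V}$. In the second case $V$ is *continuous*. A fixed logistic link reduces $\mathbb R^{d_V}$ to this case. We write $\mu_V$ for the uniform distribution on $\mathcal X_V$.

As in XPB (App. A.2), exogenous variables are mutually independent and are grouped by the maximal bidirected cliques of $\mathcal G$. They may live on arbitrary probability spaces. An SCM sets $V=f_V(\mathrm{Pa}(V),\mathbf U_V)$, where $f_V$ is measurable and $\mathbf U_V$ collects the variables of the cliques containing $V$. The words *connected* and *component* always refer to bidirected edges in an induced subgraph.

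**Definition 1 ($\mathcal G$-NCM).** An NCM is an SCM whose clique variables are uniform on $(0,1)$ and whose mechanisms are finite feedforward networks of step and ReLU units. Each continuous $V$ also receives private noise $\xi_V\sim\mu_V$. ∎

The private noise is our addition to XPB's definition. It allows several continuous variables in one clique to have a joint density.

**Definition 2 (Worlds and Data).** A *dose* of $V$ is a constant in $\mathcal X_V$ or, if $V$ is continuous, a random variable with law $\mu_V$. Distinct random doses are independent of each other and of the exogenous variables. A *world* replaces the mechanisms of some variables by doses.

The data $\mathbb Z(M)=(P_1^M,\dots,P_\ell^M)$ come from $\ell$ fixed worlds. Here $P_k^M$ is the joint law, in world $k$, of all variables not set to constants. The model $M$ is *positive* if each $P_k^M$ has an almost everywhere positive density with respect to the product of the $\mu_V$. We write $\mathrm{dist}(M,M')=\max_k \mathrm{TV}(P_k^M,P_k^{M'})$. ∎

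**Definition 3 (Counterfactual Query).** Fix $m\ge1$ further worlds, which may share doses. Each may also assign to a variable the value that this variable has in an earlier one of the $m$ worlds. Let $\mathbf Y=(\mathbf V^1,\dots,\mathbf V^m)$ list the values in all $m$ worlds.

A *basic event* is $\{V^w=v\}$ for a finite variable, or $\{V_i^w\le t\}$ for a coordinate $i$ of a continuous one. A *comparison* is an event $\{V_i^w\le V_i^{w'}\}$, where $V$ follows its own mechanism in both worlds. Let $B$ be a finite Boolean combination of basic events. Let $\varphi$ be a polynomial in finitely many bounded continuous functions of $\mathbf Y$ and indicators of basic events and comparisons. The query is
$$Q(M)=\frac{N(M)}{D(M)},\qquad N(M)=\mathbb E^M[\varphi\,\mathbb 1_B],\qquad D(M)=P^M(B),$$
defined when $D(M)>0$. ∎

On finite domains this includes every query $P(\mathbf y_*\mid\mathbf x_*)$ and every contrast with a common conditioning event. On continuous domains it includes counterfactual distribution functions, natural direct effects through a continuous mediator, and the probability of benefit $P(Y_1>Y_0)$. Random doses describe randomized trials and weighted averages of dose–response curves. We fix $\mathcal G$, the data worlds and $Q$ throughout.

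## 2 Neural Causal Models for Continuous Variables

We work with a subclass of NCMs that have a finite description.

The thresholds in $B$ and $\varphi$ cut each continuous domain into *base cells*, which are products of intervals $(a,b]\cap(0,1)$. A *grid* $\Gamma$ chooses a level $j_V\ge1$ for each continuous $V$ and divides every side of every base cell into $2^{j_V}$ equal parts. The cells of a finite variable are its values. One grid is *finer* than another if each of its levels is at least as large.

Let $\mathcal C_V$ be the set of cells of $V$. The set $\mathcal C_V^+$ of *labels* consists of the cells and, for continuous $V$, one extra symbol for each constant dose of $V$ in the data or query worlds. A *table* for $V$ is a map
$$r_V:\prod_{W\in \mathrm{Pa}(V)}\mathcal C_W^+\to\mathcal C_V .$$

**Definition 4 (Grid NCM).** In a grid NCM, each $V$ has a random table $R_V$ that is a function of $\mathbf U_V$. The mechanism of $V$ labels each parent by its symbol if the parent equals one of the constant doses, and by its cell otherwise. It then looks up a cell in $R_V$. A continuous $V$ outputs the point of that cell with relative position $\xi_V$. ∎

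Appendix A.1 realizes these models as networks. For a distribution $P$, let $\mathrm{Hist}_\Gamma P$ be obtained by spreading the mass of each product cell uniformly over that cell.

**Theorem 1 (Approximate $\mathcal L_3$ Expressiveness).** For every SCM $M$ and every $\varepsilon>0$, there are a grid $\Gamma$ and a positive grid NCM $\widehat M$ on $\Gamma$ such that
$$|N(\widehat M)-N(M)|\le\varepsilon,\qquad |D(\widehat M)-D(M)|\le\varepsilon,\qquad \max_k\mathrm{TV}\big(P_k^{\widehat M},\mathrm{Hist}_\Gamma P_k^M\big)\le\varepsilon .$$
The grid can be chosen finer than any given grid, and common to any finite list of SCMs. If the data of $M$ have densities, one can also require $\mathrm{dist}(\widehat M,M)\le2\varepsilon$. ∎

In words, no regularity of the true mechanisms is needed. The resolution of each variable is chosen after those of its children, and may have to be much finer.

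## 3 Neural Counterfactual Identification over Continuous Domains

**Definition 5 (Identifiability).** The query $Q$ is *identifiable in a class of models* if any two positive models of the class with the same data and $D>0$ have the same value of $Q$. It is *identifiable* if the class is all SCMs, and *neural identifiable* if the class is all NCMs. It is identifiable *at $M^*$* if the requirement holds for models whose data are $\mathbb Z(M^*)$.

The query is *stable* if $Q(M_j)\to Q(M^*)$ whenever $M^*$ is a positive SCM with $D(M^*)>0$, and the $M_j$ are SCMs with $\mathrm{dist}(M_j,M^*)\to0$ and $\inf_jD(M_j)>0$. ∎

Symbolic methods concern identifiability without reference to $M^*$. XPB prove their equivalence at each $M^*$. We first show that this pointwise form cannot be kept.

**Proposition 1 (Limits of the Equivalence).** With continuous variables, each of the following occurs.

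1. A query is not identifiable at a positive $M^*$, yet it is vacuously neural identifiable there, because no NCM matches the data.
2. A probability is identifiable at a positive $M^*$, with value $0$, yet there are NCMs with $\mathrm{dist}(\widehat M_j,M^*)\to0$ and $Q(\widehat M_j)\to1$.
3. The probability of a Borel event outside Definition 3 is neural identifiable but not identifiable. ∎

So neither exact fitting nor fitting with vanishing tolerance gives a pointwise theorem, and some restriction on the query is necessary.

Our main theorem involves one polynomial for each grid, constructed in Appendix A.2. The joint laws of the tables of grid NCMs are parametrized by a bounded set $\Theta_\Gamma$ with nonempty interior in a finite-dimensional vector space $K_\Gamma$. The functions $N$ and $D$ extend to polynomials on $K_\Gamma$. An explicit polynomial *repair map* $\rho(\kappa,\kappa')$ alters $\kappa$ so that it has the data of $\kappa'$. Define
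$$\Delta_\Gamma(\kappa,\kappa')=N\big(\rho(\kappa,\kappa')\big)\,D(\kappa')-N(\kappa')\,D\big(\rho(\kappa,\kappa')\big).\tag{1}$$
This polynomial has degree at most $2n$.

**Theorem 2 (Dual ID over Continuous Domains).** For any diagram, any mixture of finite and continuous variables, and any data worlds and query as in Definitions 2 and 3, the following are equivalent.

- (a) $Q$ is identifiable.
- (b) $Q$ is neural identifiable.
- (c) $\Delta_\Gamma$ is the zero polynomial for every grid $\Gamma$.
- (d) $Q$ is stable. ∎

In words, if two arbitrary SCMs refute identifiability, then two finite networks with *exactly* equal data refute it too. If no such networks exist, then every model that nearly fits the data, and does not make the conditioning event negligible, gives nearly the right answer.

The remaining question is how often a non-identifiable query is identifiable at a particular model.

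**Theorem 3 (Zero–One Law).** Suppose that $Q$ is not identifiable. Then, for every sufficiently fine grid $\Gamma$ and Lebesgue-almost every $\kappa'\in\Theta_\Gamma$, some grid NCM has exactly the data of $\kappa'$ and a different value of $Q$. ∎

On finite domains there is only one grid, and $\Theta_\Gamma$ parametrizes the third layers of all SCMs. XPB's theorem equates two notions at a fixed $M^*$. Theorem 3 adds that, at almost every $M^*$, both agree with the symbolic notion.

The algebraic condition also yields a test.

> **Algorithm 1: GridID.** *Input:* $\mathcal G$, the domains, the data worlds, $Q$, and an integer $L$.
> 1. Choose a grid $\Gamma_0$ with at least $2n^2m+2$ cells in each base cell of each continuous variable.
> 2. Draw the coordinates of $\kappa,\kappa'\in K_{\Gamma_0}$, in any fixed basis, independently and uniformly from $\{1,\dots,L\}$.
> 3. Evaluate (1) in exact arithmetic. Return ID if it is zero and FAIL otherwise.

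**Corollary 1 (Soundness and Completeness).** Suppose that $\varphi$ depends only on basic events and that the query worlds use no random doses. Then $Q$ is identifiable if and only if $\Delta_{\Gamma_0}\equiv0$. Algorithm 1 always returns ID on an identifiable query. On a non-identifiable query it returns FAIL with probability at least $1-2n/L$. ∎

Both hypotheses are automatic on finite domains. The test uses no samples, optimization or numerical threshold. We make no claim of efficiency, since $K_{\Gamma_0}$ is large.

## 4 Neural Counterfactual Estimation without Smoothness

XPB estimate an identifiable query by evaluating it in a fitted NCM. Stability shows that this remains valid when the fit is only approximate.

**Corollary 2 (Consistency).** Let $Q$ be identifiable, let $M^*$ be positive, and let $0<\delta<D(M^*)$.

1. The infimum and supremum of $Q$ over NCMs with $D\ge\delta$ and $\mathrm{dist}(\widehat M,M^*)\le\varepsilon$ both tend to $Q(M^*)$ as $\varepsilon\downarrow0$.
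2. Let $\widetilde P_{k,s}$ be estimates with $\mathrm{TV}(\widetilde P_{k,s},P_k^{M^*})\to0$ almost surely as $s\to\infty$. Let $\widehat M_s$ minimize $\max_k\mathrm{TV}(P_k^{\widehat M},\widetilde P_{k,s})$, to within $1/s$, among NCMs with $D\ge\delta$. Then $Q(\widehat M_s)\to Q(M^*)$ almost surely. ∎

Such estimates always exist. In dimension $d$, the histogram of $s$ independent samples with bin width $h_s$ is strongly $L^1$-consistent for every density, provided that $h_s\to0$ and $sh_s^d\to\infty$ (Devroye & Györfi, 1985, Ch. 3). For unconditional queries, $D=1$ and $\delta$ plays no role.

The metric matters. Tan et al. (2024) give an identifiable example in which closeness in Wasserstein distance does not control the effect, and they restore consistency by Lipschitz regularization. Corollary 2 shows that fitting in total variation needs no such regularization.

## 5 Conclusions

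We extended the equivalence of neural and classical counterfactual identification to continuous variables (Thm. 2) and showed that its pointwise form fails there (Prop. 1). The same construction gives a zero–one law, a decision procedure and a consistent estimator (Thm. 3, Corols. 1 and 2). Our results assume positive densities and bounded queries. They give no convergence rates and do not address the cost of training.

## A Proofs

The letter $C$ denotes constants that may depend on $\mathcal G$, the domains, the worlds and the query, but never on the grid or the model.

### A.1 Proof of Theorem 1

**Fact 1** (Rosset et al., 2018; see also Zhang et al., 2022). Let finite-valued variables $R_V$ be functions of prescribed subsets of a finite family of independent latent variables. Then their joint law can be obtained, with the same subsets, from independent latent variables that take at most $b$ values each. The bound $b$ depends only on the subsets and the ranges of the $R_V$. ∎

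This realizes every grid NCM as a network. Step units turn uniform noise into the finite latent variables, compute the labels of the parents, and compute the indicator $I_c$ of each output cell $c$. If a side of $c$ is $(a_c,b_c]$, the corresponding output coordinate is $\sum_c\mathrm{ReLU}\big(a_c+(b_c-a_c)\xi-1+I_c\big)$.

We record two further properties of grid NCMs.

- The relative positions of all values within their cells are independent of the labels, and their law does not depend on the tables. So the data are uniform on each product cell, and $N$ and $D$ are linear in the joint law of the tables.
- A grid NCM is also a grid NCM on every finer grid. To see this, move the leading binary digits of $\xi_V$ into a clique variable of $V$.

*Proof of Theorem 1.* Let $\mathcal X_V^+$ be the disjoint union of $\mathcal X_V$ and the extra symbols of $V$. In $M$, record a value of a continuous variable by its symbol if it comes from a constant dose, and as a point of $\mathcal X_V$ otherwise. Every grid then assigns labels to the values of $M$.

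Fix $\tau>0$ and process the variables from last to first. On reaching $V$, fix its level. We take it as large as we like, and at least as large as its children have demanded.

Let $\nu$ be the sum, over all data and query worlds, of the laws in $M$ of the recorded parents of $V$ together with $\mathbf U_V$. This is a finite measure. Let $\mathcal F_j$ be generated by $\mathbf U_V$ and the level-$j$ labels of the parents. These $\sigma$-algebras increase and generate the product $\sigma$-algebra. The cell of $f_V$ is a finite-valued measurable function. So, for some $j$, it agrees with an $\mathcal F_j$-measurable cell-valued function outside a set of $\nu$-measure at most $\tau/(2n)$. Demand level at least $j$ of each continuous parent, and use this function as the table $R_V$. For several SCMs, take the largest demand.

Run $M$ and the resulting grid model with the same clique variables and doses. By induction along the topological order, all labels in all worlds agree with probability at least $1-\tau/2$. Finally, replace each table, independently with probability $\tau/(2n)$, by a uniformly random table. The resulting model $\widehat M$ is positive, and its labels agree with those of $M$ with probability at least $1-\tau$. Hence $\mathrm{TV}(P_k^{\widehat M},\mathrm{Hist}_\Gamma P_k^M)\le\tau$.

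Now let $\tau\to0$ and let all levels tend to infinity. Then $\widehat{\mathbf Y}\to\mathbf Y$ in probability. Basic events agree whenever the labels do. In a comparison, a strict inequality persists with probability tending to one. A tie persists whenever the labels agree, because the two coordinates then lie in the same interval and use the same $\xi_V$. Bounded convergence gives $N(\widehat M)\to N(M)$ and $D(\widehat M)\to D(M)$.

The last assertion holds because $\mathrm{Hist}_\Gamma P\to P$ in total variation whenever $P$ has a density. □

### A.2 Coordinates and the Repair Map

Fix a grid. A *signed law* is a signed measure of total mass one on the tuples of tables, whose marginal on each $A\subseteq\mathbf V$ is the product of its marginals on the components of $A$. The law of the tables of a grid NCM is a signed law, because different components share no clique. We extend $N$ and $D$ linearly to all signed measures.

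Let $\beta_V$ be the law of a table whose entries are independent cells drawn with probabilities $\mu_V$. Let $\mathcal H_V$ be the space of signed measures of mass zero on the tables of $V$. Put
$$K_\Gamma=\bigoplus_{S\text{ connected}}\ \bigotimes_{V\in S}\mathcal H_V,\qquad \pi_A(\kappa)=\sum_F\ \bigotimes_{S\in F}\kappa_S\otimes\bigotimes_{V\in A\setminus\bigcup F}\beta_V .\tag{2}$$
Connected sets are nonempty, and $F$ runs over all families of pairwise disjoint connected subsets of $A$, including the empty family. Write $\pi=\pi_{\mathbf V}$.

**Lemma 1.** The map $\pi$ is a bijection from $K_\Gamma$ onto the signed laws. If $\pi(\kappa)$ is a probability measure, then $\|\kappa_S\|_1\le C$ for all $S$. ∎

*Proof.* Summing out $V$ kills each term of (2) with $V\in\bigcup F$. So $\pi_A$ is the marginal of $\pi$ on $A$. It factorizes over the components of $A$, because each connected subset lies in one of them.

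Conversely, given a signed law $P$, we arrange $\pi_A=P_A$ by induction on $|A|$. If $A$ is disconnected, both sides factorize. If $A$ is connected, $\kappa_A$ must be $P_A$ minus the terms of (2) with $F\ne\{A\}$. Summing any $V$ out of this difference gives $P_{A\setminus V}-\pi_{A\setminus V}=0$, so the difference lies in $\bigotimes_{V\in A}\mathcal H_V$. The same recursion bounds its norm. □

We identify $\kappa$ with $\pi(\kappa)$, and let $\Theta_\Gamma$ be the set of $\kappa$ that arise from grid NCMs.

**Lemma 2.** The set $\Theta_\Gamma$ is semialgebraic and contains a neighborhood of $0$. ∎

*Proof.* By Fact 1, the laws of the tables form a finite union of polynomial images of products of simplices. The first claim follows from the Tarski–Seidenberg theorem.

For the second, choose a basis of $K_\Gamma$ consisting of product tensors $h_i=\bigotimes_{V\in S_i}h_{i,V}$, and write $\kappa=\sum_it_ih_i$. Choose a bidirected spanning tree of each $S_i$. For each edge $e$ of that tree, put an independent fair sign $\epsilon_{i,e}$ in a clique containing $e$. Choose numbers $a_{i,V}$ of absolute value $|t_i|^{1/|S_i|}$ whose product over $V\in S_i$ is $t_i$. Given the signs, draw the tables independently, with $R_V$ drawn from
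$$\beta_V+\sum_{i:\,V\in S_i}a_{i,V}\Big(\prod_{e\ni V}\epsilon_{i,e}\Big)h_{i,V}.$$
For small $\kappa$ this is a probability measure, since $\beta_V$ has full support.

Expand the product over $V$ and average over the signs. A term survives exactly when, for each $i$, the set of vertices choosing summand $i$ contains both ends or neither end of every tree edge. That set must then be empty or all of $S_i$. The surviving terms sum to $\pi(\kappa)$. □

A *configuration* $x$ for $A\subseteq\mathbf V$ gives a cell to each variable of $A$ and a label to each variable of $\mathrm{Pa}(A)\setminus A$. The *factor* of $A$ is
$$q_A^\kappa(x)=\pi(\kappa)\{r_V(x_{\mathrm{Pa}(V)})=x_V\text{ for all }V\in A\},\qquad q_\emptyset^\kappa=1 .$$
A *sink* of $A$ is a member with no child in $A$. Every signed law has two properties.

- (F1) $q_A$ is the product of the factors of the components of $A$.
- (F2) If $V$ is a sink of $A$, then $\sum_{x_V}q_A=q_{A\setminus V}$.

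Let $\mathbf Z_k$ be the set of variables dosed in data world $k$. A set is *$k$-reachable* if it is obtained from $\mathbf V\setminus\mathbf Z_k$ by repeatedly deleting a sink or passing to a component. A configuration is *possible in world $k$* if it has the prescribed constants wherever that world sets constants, and cells elsewhere. The pair $(A,x)$ is *available* if, for some $k$, the set $A$ is $k$-reachable and $x$ is possible in world $k$. Availability does not depend on $x_A$, nor on which cell a continuous variable occupies.

Write $A_{\le V}$ and $A_{<V}$ for the initial segments of $A$. For a positive grid NCM and $V\in A$, define
$$g_{A,V}(x)=\begin{cases}q_{A_{\le V}}(x)/q_{A_{<V}}(x)&\text{if }(A_{\le V},x)\text{ is available},\\ \mu_V(x_V)&\text{otherwise.}\end{cases}$$
The denominators are positive, as the next proof shows. Each $g_{A,V}$ is a probability mass function in $x_V$, and otherwise depends only on earlier variables. If $(A,x)$ is available, so are its initial segments, and $q_A(x)=\prod_{V\in A}g_{A,V}(x)$.

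To compare different grids, we regard functions of labels as functions on the spaces $\mathcal X_V^+$. Let $\lambda_V$ be $\mu_V$ plus a unit atom at each extra symbol, and let $\lambda$ be the product of the $\lambda_V$. A hat converts masses to densities: $\hat q_A=q_A/\prod_{V\in A}\mu_V(x_V)$ and $\hat g_{A,V}=g_{A,V}/\mu_V(x_V)$.

**Lemma 3.**

1. Two positive grid NCMs on the same grid have the same data if and only if they have the same available factors.
2. Suppose that positive grid NCMs, on varying grids, converge in $\mathrm{dist}$ to a positive SCM $M^*$. Then each $\hat g_{A,V}$ converges in $\lambda$-measure. The limit depends only on $\mathbb Z(M^*)$, and it is a probability density in $x_V$ for almost every value of its other arguments. ∎

*Proof.* The density of $P_k$ is $\hat q_{\mathbf V\setminus\mathbf Z_k}$, restricted to the points possible in world $k$. Deleting a sink is the summation (F2). For a component $S$ of $A$, (F1) gives
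$$q_S=\prod_{V\in S}q_{A_{\le V}}/q_{A_{<V}}.\tag{3}$$
By induction, the available factors are positive and are determined by the data. They also include the factors that give the data. This proves part 1.

For part 2, work on the product probability space of points possible in world $k$. We claim that, for each $k$-reachable $A$, the function $\hat q_A$ converges in $L^1$ to an almost everywhere positive limit determined by $P_k^{M^*}$.

This holds for $\mathbf V\setminus\mathbf Z_k$ by hypothesis, and it is preserved by integrating out a sink. If it holds for $A$, then each ratio $\hat q_{A_{\le V}}/\hat q_{A_{<V}}$ converges in measure to a positive conditional density of $x_V$ given earlier variables. By (3), $\hat q_S$ converges in measure for each component $S$ of $A$. Both $\hat q_S$ and its limit have integral one, so Scheffé's lemma gives convergence in $L^1$.

This proves the claim. The convergence of the ratios gives part 2, since the set of available points does not depend on the grid. □

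**Lemma 4 (Repair).** There is a polynomial map $\rho:K_\Gamma\times K_\Gamma\to K_\Gamma$ with the following properties.

1. $\rho(\kappa,\kappa')$ has the same available factors as $\kappa'$.
2. If $\kappa$ already has those factors, then $\rho(\kappa,\kappa')=\kappa$.
3. The $S$-component of $\rho$ has degree at most $|S|$. ∎

*Proof.* Let $x$ be a configuration for a connected set $S$, and let $V\in S$. Let $\beta_{V,x}$ be $\beta_V$ with the entry at $x_{\mathrm{Pa}(V)}$ overwritten by $x_V$. Define
$$\eta_{V,x}=\begin{cases}\beta_{V,x}-\beta_V&\text{if }V\text{ is a sink of }S,\\ (\beta_{V,x}-\beta_V)/(1-\mu_V(x_V))&\text{otherwise,}\end{cases}\qquad E_S(c)=\sum_xc(x)\bigotimes_{V\in S}\eta_{V,x}.$$
Every cell has mass at most $1/2$, so the denominators are at least $1/2$.

Suppose that $\sum_{x_V}c(x)=0$ for every sink $V$ of $S$. We claim that, for every configuration $x'$,
$$E_S(c)\{r_V(x'_{\mathrm{Pa}(V)})=x'_V\text{ for all }V\in S\}=c(x').\tag{4}$$
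The measure $\beta_{V,x}-\beta_V$ gives the event for $V$ mass zero unless $x_{\mathrm{Pa}(V)}=x'_{\mathrm{Pa}(V)}$. In that case it gives mass $\mathbb 1[x_V=x'_V]-\mu_V(x'_V)$. So only those $x$ that agree with $x'$ outside the sinks contribute, and each non-sink contributes the factor $1$. When the product over the sinks is expanded, every term containing some $\mu_V(x'_V)$ vanishes by the zero-sum condition. This proves (4).

Start from $\kappa$ and process the connected sets in order of increasing size. At $S$, with current point $\kappa^\circ$, put
$$c_S(x)=\mathbb 1[(S,x)\text{ available}]\,\big(q_S^{\kappa'}(x)-q_S^{\kappa^\circ}(x)\big),\tag{5}$$
and add $E_S(c_S)$ to $\kappa_S^\circ$. If $V$ is a sink and $(S,x)$ is available, then $\sum_{x_V}c_S=q^{\kappa'}_{S\setminus V}-q^{\kappa^\circ}_{S\setminus V}$ by (F2). This is zero by (F1), because the components of $S\setminus V$ are available and have already been processed.

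By (2) and (4), the step adds $c_S$ to $q_S$. It leaves the factors of sets not containing $S$ unchanged. This proves properties 1 and 2. Property 3 follows by induction from (2) and (5), since the sets in each family $F$ are disjoint. □

It follows that $N\circ\rho$ and $D\circ\rho$ have degree at most $n$, and that $\Delta_\Gamma$ has degree at most $2n$.

**Lemma 5.** For a fixed grid, the following are equivalent.

1. $\Delta_\Gamma\equiv0$.
2. Any two signed laws $\kappa,\kappa'$ with the same available factors satisfy $N(\kappa)D(\kappa')=N(\kappa')D(\kappa)$.
3. $Q$ is identifiable in the class of grid NCMs on $\Gamma$. ∎

*Proof.* Lemma 4 gives $1\Leftrightarrow2$, and Lemma 3 gives $2\Rightarrow3$.

Assume 3. The law $\pi(0)$ has full support, so if $D(0)=0$, then $D\equiv0$ and $\Delta_\Gamma\equiv0$. Otherwise, take $(\kappa,\kappa')$ near $(0,0)$. Since $\rho(0,0)=0$, Lemma 2 shows that $\kappa'$ and $\rho(\kappa,\kappa')$ are positive grid NCMs with $D>0$. They have the same data, and hence the same $Q$. So $\Delta_\Gamma$ vanishes on an open set, and therefore everywhere. □

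### A.3 Proof of Theorem 2

The repair map produces signed measures whose norms need not stay bounded as the grid is refined. A query, however, reads at most $m$ entries of each table. The next lemma uses this to obtain estimates that do not depend on the grid.

**Lemma 6.** Let $M^*$ be a positive SCM with $D(M^*)>0$. Let $\kappa_j$ and $\kappa_j^*$ be positive grid NCMs on a common grid $\Gamma_j$, all of whose levels tend to infinity with $j$. Suppose that both sequences converge to $M^*$ in $\mathrm{dist}$. Put $\sigma_j=\rho(0,\kappa_j)$ and $\sigma_j^*=\rho(0,\kappa_j^*)$.

1. The values of $N$ and $D$ at $t\sigma_j$ and at $\rho(\kappa_j,t\sigma_j)$ are bounded uniformly in $j$ and $t\in[0,1]$. The same holds for the starred sequence.
2. For each $t\in[0,1]$, we have $N(t\sigma_j)-N(t\sigma_j^*)\to0$ and $D(t\sigma_j)-D(t\sigma_j^*)\to0$.
3. The value $D(0)$ on $\Gamma_j$ is bounded away from zero for large $j$. ∎

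*Proof.* In parts 1 and 2 it suffices to treat $N$, since $D$ is the case $\varphi=1$.

**A common bound.** Let $y=(y_V^w)$ list the labels of all variables in the $m$ query worlds. Let $\alpha_V$ be a signed measure on the tables of $V$. Write $\alpha_V\langle y\rangle$ for the mass, under $\alpha_V$ and the law of the doses of $V$, of the event that $V$ receives the labels $y_V$ when its parents have the labels $y_{\mathrm{Pa}(V)}$. Then
$$N\Big(\bigotimes_V\alpha_V\Big)=\sum_y\varphi_\Gamma(y)\prod_V\alpha_V\langle y\rangle .\tag{6}$$
Here $\varphi_\Gamma(y)$ is the average of $\varphi\mathbb 1_B$ over the relative positions, so $|\varphi_\Gamma|\le\|\varphi\|_\infty$. If $\alpha_V$ is a probability measure, then $\sum_{y_V}\alpha_V\langle y\rangle=1$.

Fix a family $F$ of disjoint connected sets, and probability measures $\alpha_V$ for $V\notin\bigcup F$. Let $x=(x^S)_{S\in F}$ consist of a separate configuration for each $S$. For $V\in S$, call $x_V^S$ the *seed* of $V$. For $V\in\mathrm{Pa}(S)\setminus S$, call $x_V^S$ an *outside copy* of $V$. A variable has at most one seed and at most $n$ outside copies. For a function $h$ of $x$, set
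$$J(h)=\sum_xh(x)\,N\Big(\bigotimes_{S\in F}\bigotimes_{V\in S}\eta_{V,x^S}\otimes\bigotimes_{V\notin\bigcup F}\alpha_V\Big).$$

For $V\in S\in F$, put $\alpha_V=(\beta_{V,x^S}+\beta_V)/2$. Then $|\eta_{V,x^S}\langle y\rangle|\le4\alpha_V\langle y\rangle$. Moreover, $\eta_{V,x^S}\langle y\rangle=0$ unless some world reads the entry at $x^S_{\mathrm{Pa}(V)}$. By (6),
$$|J(h)|\le C\sum_{x,y}|h(x)|\prod_V\Big(\alpha_V\langle y\rangle\,\mathbb 1\big[\text{each outside copy of }V\text{ lies in }\{y_V^1,\dots,y_V^m\}\big]\Big).\tag{7}$$

**Part 1.** A *chain* on $S$ is a function $\prod_{V\in S}p_V(x)$ of configurations, where $p_V$ is a probability mass function in $x_V$ that otherwise depends only on earlier variables. A function is *tame* if its absolute value is at most a sum of $C$ chains. A product of tame functions over a partition of $S$ is tame.

Let $e_S^\kappa(x)$ be the mass that $\kappa_S$ gives to the event defining $q_S(x)$. By (2),
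$$q_S^\kappa=\sum_{F'}\ \prod_{T\in F'}e_T^\kappa\prod_{V\in S\setminus\bigcup F'}\mu_V(x_V),\tag{8}$$
where $F'$ runs over the families of disjoint connected subsets of $S$. By induction, all the $q_S^\kappa$ are tame if and only if all the $e_S^\kappa$ are. In that case we call $\kappa$ tame.

Every grid NCM is tame, since its factors are chains by (F2). Multiplication by $t\in[0,1]$ preserves tameness. If $\kappa$ and $\kappa'$ are tame, then (4), (5) and (8) show inductively that every $c_S$ is tame, and that $\rho(\kappa,\kappa')$ is tame. The number of steps depends only on $n$.

Each point in part 1 therefore has components of the form $\kappa_S+E_S(c_S)$, with $\kappa\in\Theta_\Gamma$ and $c_S$ tame. Substitute these into (2). By Lemma 1, each $\kappa_S$ is a combination of point masses with bounded total absolute weight, and point masses are product measures. So it suffices to bound the right side of (7) when $h$ is a product of chains, one for each $S\in F$.

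We sum from the last variable to the first. Once the later variables have been summed out, the indices belonging to $V$ occur only in the factors belonging to $V$. Summing over the outside copies of $V$ gives at most $m^n$. Summing $\alpha_V\langle y\rangle$ over $y_V$ then gives $1$. Summing $p_V$ over the seed, if there is one, gives $1$. The total is at most $m^{n^2}$.

**Part 2.** Let $c_S$ and $c_S^*$ be the functions (5) that define $\sigma_j$ and $\sigma_j^*$. Take $\alpha_V=\beta_V$ outside $\bigcup F$. By (2),
$$N(t\sigma_j)-N(t\sigma_j^*)=\sum_Ft^{|F|}J(h_F),\qquad h_F(x)=\prod_{S\in F}c_S(x^S)-\prod_{S\in F}c_S^*(x^S).$$

Fix $F$ and $x$. Let $O_V$ be the set of distinct labels that occur as outside copies of $V$ and differ from its seed, if it has one. Whatever the labels of the parents,
$$\sum_{y_V}\alpha_V\langle y\rangle\,\mathbb 1\big[O_V\subseteq\{y_V^1,\dots,y_V^m\}\big]\le C\prod_{a\in O_V}\lambda_V(a).\tag{9}$$
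For a finite variable this holds because $\lambda_V(a)=1/|\mathcal X_V|$. For a continuous variable, under $\beta_V$ or $\beta_{V,x^S}$, each $y_V^w$ is the seed, an extra symbol, or one of at most $m$ independent cells drawn from $\mu_V$. Distinct cells of $O_V$ must come from distinct draws, and extra symbols have $\lambda_V$-mass one. A union bound gives (9).

Summing (7) over $y$ in reverse order now yields
$$|J(h_F)|\le C\sum_x|h_F(x)|\prod_V\prod_{a\in O_V}\lambda_V(a).$$
Split this sum according to the pattern of equalities among the seed and the outside copies of each variable. There are at most $C$ patterns. Within a pattern, $x$ is described by the list $s$ of seeds and the list $a$ of the remaining distinct labels. After dropping the requirement that these be distinct, the contribution of the pattern is at most
$$\iint|\hat h_F(s,a)|\,d\mu(s)\,d\lambda(a),\qquad \hat h_F=h_F\Big/\prod_{V\in\bigcup F}\mu_V(s_V).\tag{10}$$
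Here $\mu$ and $\lambda$ have one factor for each entry of $s$ and $a$. This finite measure space does not depend on $j$.

The repair starts from $0$, so $e_S^{\sigma_j}=c_S$. By (5), (8) and induction, $c_S$ is a fixed sum of terms of the following form: a sign, times a product of availability indicators, times a chain whose factors are of the form $\mu_V$ or $g_{A,V}$. Therefore
$$\hat h_F=\sum_ib_i\,(w_i-w_i^*),\qquad |b_i|\le1,$$
with at most $C$ terms. Each $w_i$ is a product over $V\in\bigcup F$ of factors $1$ or $\hat g_{A,V}$, computed from $\kappa_j$. The function $w_i^*$ is the same product computed from $\kappa_j^*$.

For each $a$, these products are probability densities in $s$, because the factor for $V$ involves only $s_V$ and earlier variables. Each factor reads at most one coordinate for each variable, so Lemma 3 shows that it converges in measure on the space in (10). Thus $w_i$ and $w_i^*$ converge in measure to the same limit, which is again a probability density in $s$ for almost every $a$. By Scheffé's lemma, both converge in $L^1$. So (10) tends to zero.

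**Part 3.** By Theorem 1, some grid NCM on a fixed grid $\Gamma'$ has $D>0$. Choose a list $y^\circ$ of labels that has positive probability in that model and on which $B$ holds.

Consider $\pi(0)$ on any finer grid, and suppose that the labels of the variables before $V$ refine $y^\circ$. Two worlds that read the same entry of the table of $V$ have the same parent labels in $y^\circ$. So they require the same cell of $\Gamma'$. The requirements on $V$ therefore ask at most $m$ independent table entries and doses to fall in prescribed cells of $\Gamma'$. If $p$ is the smallest mass of a cell of $\Gamma'$, it follows that $D(0)\ge p^{mn}$. □

*Proof of Theorem 2.* Constant sequences give (d)$\Rightarrow$(a). NCMs are SCMs, which gives (a)$\Rightarrow$(b). Lemma 5 gives (b)$\Rightarrow$(c).

Assume (c), and let $M_j$ and $M^*$ be as in the definition of stability. Apply Theorem 1 to the pair $M_j,M^*$, with error $1/j$ and all levels at least $j$. This gives positive grid NCMs $\kappa_j,\kappa_j^*$ on a common grid $\Gamma_j$. The map $\mathrm{Hist}_{\Gamma_j}$ does not increase total variation, and $\mathrm{Hist}_{\Gamma_j}P_k^{M^*}\to P_k^{M^*}$. So both sequences converge to $M^*$ in $\mathrm{dist}$, and Lemma 6 applies.

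Put $\gamma_j(t)=\rho(\kappa_j,t\sigma_j)$. Since $\sigma_j$ has the available factors of $\kappa_j$, Lemma 4 gives $\gamma_j(1)=\kappa_j$. The identity $\Delta_{\Gamma_j}(\kappa_j,t\sigma_j)=0$ reads
$$N(\gamma_j(t))\,D(t\sigma_j)=N(t\sigma_j)\,D(\gamma_j(t)).\tag{11}$$
The same statements hold for $\gamma_j^*(t)=\rho(\kappa_j^*,t\sigma_j^*)$.

Each of the four terms in (11) is a polynomial in $t$ of degree at most $n$, uniformly bounded on $[0,1]$. Given any subsequence, pass to a further one along which these polynomials and their starred versions converge. Let $(a,b)$, $(a^*,b^*)$ and $(u,v)$ be the limits of $(N,D)$ along $\gamma_j$, $\gamma_j^*$ and $t\sigma_j$. By Lemma 6, the limit along $t\sigma_j^*$ is also $(u,v)$, and $v(0)>0$.

Then $av=ub$ and $a^*v=ub^*$, so $v\,(ab^*-a^*b)=0$. Since $v$ is a nonzero polynomial, $ab^*=a^*b$. Evaluating at $t=1$ gives
$$N(M_j)D(M^*)-N(M^*)D(M_j)\to0$$
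along the further subsequence, and therefore along the whole sequence. Dividing by $D(M_j)D(M^*)$, which is bounded away from zero, proves (d). □

### A.4 Proof of Theorem 3 and Corollaries 1 and 2

*Proof of Theorem 3.* By Theorem 2 and Lemma 5, two grid NCMs on some grid refute identifiability. They are grid NCMs on every finer grid $\Gamma$, so $\Delta_\Gamma\not\equiv0$ on all those grids.

Fix such a grid and discard three null sets:

- the boundary of the semialgebraic set $\Theta_\Gamma$;
- the points where some tuple of tables has mass zero, a finite union of zero sets of polynomials that are nonzero at $0$;
- the proper algebraic set of those $\kappa'$ for which $\Delta_\Gamma(\cdot,\kappa')\equiv0$.

Any remaining $\kappa'\in\Theta_\Gamma$ is an interior point with full support. So it is positive, and $D(\kappa')>0$ because $D\not\equiv0$. There are points $\kappa$ arbitrarily close to $\kappa'$ with $\Delta_\Gamma(\kappa,\kappa')\ne0$. Since $\rho(\kappa',\kappa')=\kappa'$, for close enough $\kappa$ the point $\rho(\kappa,\kappa')$ is a positive grid NCM with $D>0$. It has the data of $\kappa'$ and a different value of $Q$. □

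*Proof of Corollary 1.* If $Q$ is identifiable, then $\Delta_{\Gamma_0}\equiv0$ by Theorem 2. Otherwise, statement 2 of Lemma 5 fails on some grid $\Gamma$ finer than $\Gamma_0$. We show that it fails on $\Gamma_0$.

That statement does not involve the reference probabilities $\mu_V$ used in $\beta_V$ and $\eta_{V,x}$. Lemmas 1 and 4, and the equivalence $1\Leftrightarrow2$ of Lemma 5, require only that these probabilities be at most $1/2$. So rebuild the construction with a new reference $\mu'_V$. For continuous $V$, let it be uniform on two *anchor* cells, and for finite $V$ keep $\mu'_V=\mu_V$. The resulting polynomial $\Delta'$ is nonzero and has degree at most $2n$.

The space $\mathcal H_V$ has a basis of product measures with a factor $\delta_a-\mu'_V$ at each entry of a nonempty set $I$, where the cell $a$ may vary with the entry, and with the factor $\mu'_V$ at all other entries. Tensor products of these give a basis of $K_\Gamma$. A measure with $|I|>m$ vanishes on every event that reads at most $m$ entries. By (5) and (6), $\Delta'$ does not depend on the coordinates that involve such a measure.

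Choose a monomial of $\Delta'$ and set all coordinates outside it to zero. The restricted polynomial is nonzero. So $\Delta'(\kappa,\kappa')\ne0$ at a point with at most $2n$ nonzero coordinates, all of which have $|I|\le m$ in every factor. Each corresponding basis tensor mentions at most $nm$ cells of any one variable, as values or as indices of entries. Together with the anchors, at most $2n^2m+2$ cells of each continuous $V$ are mentioned. Enlarge them to a set $\mathcal A_V$ that has exactly as many cells in each base cell as $\Gamma_0$ has. For finite $V$, put $\mathcal A_V=\mathcal C_V$.

The signed laws $\kappa$ and $\kappa'$ are carried by tables with values in the sets $\mathcal A_V$. So is $\rho(\kappa,\kappa')$: by induction in (5), $c_S(x)=0$ unless $x_V\in\mathcal A_V$ for all $V\in S$.

In $\kappa'$ and $\rho(\kappa,\kappa')$, sum out every entry whose index contains a cell outside these sets. Then identify $\mathcal A_V$ with the cells of $\Gamma_0$, respecting base cells. We obtain two signed laws on $\Gamma_0$ with the same available factors. Their values of $N$ and $D$ are unchanged. Indeed, without random doses the query reads only retained entries, and $\varphi$ and $B$ depend only on base cells and constants. So statement 2 fails on $\Gamma_0$, and $\Delta_{\Gamma_0}\not\equiv0$.

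The error bound is the Schwartz–Zippel lemma for a polynomial of degree at most $2n$. □

*Proof of Corollary 2.* By Theorem 1, there are NCMs with $D\ge\delta$ arbitrarily close to $M^*$ in $\mathrm{dist}$. So the sets in part 1 are nonempty, and part 1 follows from stability.

For part 2, put $\varepsilon_s=\max_k\mathrm{TV}(\widetilde P_{k,s},P_k^{M^*})$. The same NCMs show that the infimum of the objective is at most $\varepsilon_s$. Hence $\mathrm{dist}(\widehat M_s,M^*)\le2\varepsilon_s+1/s\to0$, and stability applies. □

## B Connection to Related Works

### B.1 Xia, Pan & Bareinboim (2023)

The problem and the neural proxy approach are theirs, building on Xia et al. (2021). On finite domains, (a)$\Leftrightarrow$(b) in Theorem 2 is their Theorem 3 quantified over all positive $M^*$. We add continuous and mixed domains, the equivalence with (c) and (d), and Theorem 3. The more recent neural bounds of Zhu et al. (2026) also concern finite domains.

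### B.2 Tan et al. (2024) and Zhang et al. (2026)

These are the closest results for continuous variables. Tan et al. treat general diagrams with Lipschitz mechanisms and regularity conditions on the latent distributions. They obtain approximation rates and results on partial identification, which we do not. Zhang et al. approximate mechanisms by simple functions, as Theorem 1 does. They treat one diagram, with weak approximation of the observational law and $L^1$ approximation of the treatment effect.

Theorem 1 covers all diagrams and cross-world queries, and it controls the data in total variation. The main difference is Theorem 2, which passes from exact identifiability among networks to identifiability among all SCMs.

### B.3 Symbolic Identification

Correa et al. (2021) give a graphical criterion for a single counterfactual event on finite domains. Kivva et al. (2022) show that completeness proofs need separate care under positivity. A graphical criterion cannot replace condition (c), because identifiability can depend on the domains. For example, in the bow graph with observations and experiments on $X$, the probability $P(Y_x=y,X=x')$ with $x'\neq x$ fails the graphical test. Yet for binary $X$ it is well known to equal $P(Y_x=y)-P(X=x,Y=y)$.

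Gill & Robins (2001) use continuity assumptions to identify the effects of point interventions on continuous treatments. We make no such assumptions, so these effects are typically not identifiable from observations in either model class. Random doses express the averaged versions.

### B.4 Sources of the Proof Techniques

Tables are the response variables of Balke & Pearl (1994). The coordinates (2) are a cumulant form of the connected-set parametrization of Drton & Richardson (2008). Lemma 2 adapts the idea of Evans (2018) of perturbing the uniform distribution along connected sets, which he used to find the dimension of observational models.

Properties (F1), (F2) and formula (3) are the c-factor calculus of Tian & Pearl (2002). Reachable sets and the special role of sinks come from nested Markov theory (Evans & Richardson, 2019; Richardson et al., 2023). Signed latent distributions in causal networks are studied by Becsi & Hoban (2026).

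To our knowledge, the repair map on counterfactual laws and the grid-independent estimates of Lemma 6 are new.

## C Further Discussions and Examples

The three examples below prove the three parts of Proposition 1. Each uses only observational data.

**Example 1 (Exact fitting is vacuous).** Take the bow graph $X\to Y$, $X\leftrightarrow Y$. In $M^*$, let $X$ be a fair bit, and let $Y$ be independent of $X$ with density $e^y/(e-1)$ on $(0,1)$.

The output of an NCM is affine on each of finitely many polyhedral pieces of its noise cube. Its distribution function is therefore piecewise polynomial, so no NCM matches these data. But $\mathbb E[Y_1]$ is not identifiable at $M^*$, because $Y_1$ can be changed freely on $\{X=0\}$. ∎

**Example 2 (Approximate fitting fails at a point).** Let $S,S',W$ be continuous scalars, let $X\in\{0,1\}$, and let $A,A',Y\in\{\pm1\}$. The directed edges are $S\to A$, $S'\to A'$ and $X\to W\to Y$. The only bidirected edges form a clique on $A,A',W$, with exogenous variable $U$. The query is $Q=P(Y_{X=0}\ne Y_{X=1})$.

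Partition $(0,1)$ into intervals $I_{i,s}$ of positive length, for $i\ge1$ and $s\in\{0,1\}$. Let $d_i(w)\in\{\pm1\}$ encode the $i$-th binary digit of $w$. We use the expression of Clauser et al. (1969),
$$\chi(a_0,a_1,a_0',a_1')=a_0a_0'+a_0a_1'+a_1a_0'-a_1a_1'.$$
It equals $2$ on eight sign vectors and $-2$ on the other eight. By multilinearity, $|\chi|\le2$ on $[-1,1]^4$.

*The true model.* In $M^*$, the variables $S,S',X,Y$ are independent and uniform. The variable $U$ contains a uniform $w$. Given $w$, it also contains independent vectors $(a_{i,0},a_{i,1},a'_{i,0},a'_{i,1})$, each uniform among the sign vectors with $\chi=2d_i(w)$. Set $W=w$, set $A=a_{i,s}$ when $S\in I_{i,s}$, and set $A'=a'_{i,s}$ when $S'\in I_{i,s}$. Given $(S,S',W)$, each value of $(A,A')$ has probability $1/8$, $1/4$ or $3/8$. So $M^*$ is positive.

*Identifiability at $M^*$.* Consider any SCM with the same data. Let $\bar a_{i,s}(U)$ and $\bar a'_{i,s}(U)$ be the averages of $f_A(\cdot,U)$ and $f_{A'}(\cdot,U)$ over $I_{i,s}$. Let $\chi_i(U)$ be $\chi$ evaluated at these four averages. The variables $S,S',X,U$ are independent, so the data force
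$$\mathbb E[\chi_i(U)\,d_i(W_x)]=2\qquad\text{for all } i\ge1\text{ and }x\in\{0,1\}.$$
Since $|\chi_i|\le2$, we get $d_i(W_0)=\chi_i(U)/2=d_i(W_1)$ almost surely, for every $i$. Hence $W_0=W_1$ almost surely, and $Q=0$.

*Nearby models.* Obtain $M_j$ from $M^*$ by two changes. When $X=1$, let $W$ be $w$ with its $j$-th digit flipped. Let $Y$ be $d_j(W)$ times a private fair sign. Then $Q(M_j)=1$.

In the observed world, $W$ is still uniform and independent of $(S,S',X)$, and $Y$ is still an independent fair sign. The conditional law of $(A,A')$ changes only when $S$ and $S'$ both lie in $I_{j,0}\cup I_{j,1}$. So $\mathrm{dist}(M_j,M^*)\to0$. Applying Theorem 1 to each $M_j$ gives the required NCMs. ∎

**Example 3 (Arbitrary Borel events).** Take $X\to Y$ with $X$ binary and $Y$ a continuous scalar, and let $Q=P(Y_1=Y_0^2)$.

In an NCM, $Y_0$ and $Y_1$ are affine on each of finitely many polyhedral pieces of the noise cube. If $Y_1=Y_0^2$ on a subset of positive measure of one piece, then this polynomial identity holds on the whole piece. So $Y_0$ is constant there and has an atom, which contradicts positivity. Hence $Q=0$ in every positive NCM.

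On the other hand, let $U,U'$ be independent and uniform, and let $X$ be a fair bit. The SCMs with $(Y_0,Y_1)=(U,U^2)$ and $(Y_0,Y_1)=(U,U'^2)$ are positive and have the same data. They give $Q=1$ and $Q=0$, respectively. ∎
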